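# RAPID INFEASIBILITY DETECTION FOR NONCONVEX CONSTRAINTS IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods with rapid infeasibility detection converge quadratically near a nondegenerate stationary point, but their theory does not bound the time needed to get there. We give such a bound in the model of smoothed analysis. The problem functions may be nonconvex and have Lipschitz continuous Hessians on a ball. The constraint violation is larger on the boundary of the ball than at the starting point, and each function carries a small, unknown Gaussian affine perturbation.

For inequality constraints, a randomized algorithm returns either a strictly feasible point or a point from which Newton's method converges quadratically to an infeasible strict local minimizer of the $\ell_3$ norm of the violation. Its cost is polynomial in the dimensions, the smoothness bounds, and the reciprocals of the perturbation size and the failure probability. No constraint qualification or second-order condition is assumed.

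For general problems, the algorithm reaches the region of quadratic convergence of either a strict local minimizer of the problem or an infeasible strict local minimizer of the violation, or else it returns an approximately stationary point at which the active constraint gradients are dependent to within a chosen tolerance. Counting the reciprocal of this tolerance among the parameters, the cost is polynomial if the number of inequalities is polylogarithmic, and quasi-polynomial otherwise.

**Key words.** nonlinear optimization, infeasibility detection, smoothed analysis, quadratic convergence, penalty methods

**AMS subject classifications.** 49M15, 65K05, 68Q25, 90C26, 90C30, 90C60

## 1. Introduction.

A nonlinear optimization solver should find a minimizer when it can reach the feasible region, and should give a reason when it cannot. Byrd, Curtis, and Nocedal [7] and Burke, Curtis, and Wang [6] showed that one sequential quadratic optimization (SQO) method can do both at a fast local rate. The method of [6] is globally convergent, and it converges quadratically near a nondegenerate infeasible minimizer of the constraint violation. Its purpose is to shorten the wait of a modeler, or of a branch-and-bound code, whose constraints are inconsistent.

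A local rate bounds only the last part of that wait. It says nothing about the size of the region of fast convergence or the time needed to enter it. Worst-case complexity theory bounds the first part, namely the time needed to make a stationarity residual small. These two results do not combine, because a point with a small residual may be far from every stationary point. The gap is serious for infeasibility detection: a small gradient of the violation does not distinguish a local obstruction from a long, shallow valley that leads to feasibility.

In the worst case the gap is unlikely to be closed (see section 2). We close it in the sense of smoothed analysis [18]. An adversary chooses a smooth nonconvex problem with $n$ variables and $m$ constraints, subject to a smoothness bound $L$ and a condition that keeps the iterates in a ball (Assumption 4.1). Each function is then perturbed by an affine term whose coefficients are Gaussian with a small standard deviation $\sigma$. The algorithm sees only the resulting instance and must solve that instance. We prove the following, with failure probability $O(\delta)$.

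1. For inequality constraints, $(mnL/(\sigma\delta))^{O(1)}$ operations suffice to find a strictly feasible point or to enter the region of quadratic convergence of an infeasible strict local minimizer of the violation (Theorem 4.9). With equality constraints the same holds if "strictly feasible" is replaced by "feasible to within $\tau$," at a cost that is also polynomial in $1/\tau$ (Theorem 4.8).

2. For the full problem, let $\Lambda=\lceil mnL/(\sigma\delta\tau)\rceil$ and let $m^{\mathcal I}$ be the number of inequalities. Within
$$\Lambda^{O(1+\log(1+m^{\mathcal I})/\log\log\Lambda)}$$
operations, the algorithm enters the region of quadratic convergence of either a strict local minimizer of the problem or an infeasible strict local minimizer of the violation, or it stops at a point where linear independence of the active gradients fails to within $\tau$ (Corollary 4.13).

Once such a region is entered, accuracy $\varepsilon$ costs $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps.

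The main idea is to let the data perform a random walk that ends, at a random time, at the given instance. At each step we restart a descent method from the best point seen so far. If consecutive iterates are far apart, the next random step is likely to favor one of them by a large margin, and the merit value falls. Since the merit value is bounded, this happens rarely. The iterates therefore respond to fresh noise in a Lipschitz manner. We show that this response forces positive curvature and strict complementarity, with explicit margins.

The results have limits. They concern perturbed instances. We use the $\ell_3$ measure of violation, which has a Lipschitz Hessian when cubed, in place of the $\ell_1$ measure of [6]. We do not exclude the singular outcome in the second result. The exponents are large, and the algorithm is not proposed for practical use.

Section 2 reviews earlier work, and section 3 states the algorithm. Section 4 contains the analysis, section 5 gives examples, and section 6 concludes.

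## 2. Literature review.

Fast local convergence to infeasible stationary points was established for SQO methods in [6, 7], and later for barrier and interior-point methods [2, 9]. These results assume nondegeneracy at a limit point and apply for sufficiently large iteration numbers. The global theory in [6, Corollary 4.17] distinguishes Karush–Kuhn–Tucker (KKT) points, infeasible stationary points, and feasible points at which a constraint qualification fails. Our three outcomes follow this division, with linear independence as the qualification.

Worst-case bounds for approximate versions of these outcomes are polynomial in the reciprocal of the accuracy [5, 14], and dimension-free bounds cannot avoid such a dependence [8]. Dimou and O'Neill [11] give a method for equality constraints that has both a worst-case bound and local quadratic convergence, but the latter is again asymptotic. There are good reasons for this. Computing a KKT point of a quadratic function on a box is CLS-complete [15], and finding a point near a local minimizer of a quadratic function on a polytope is NP-hard [1].

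Nondegeneracy is known to hold for almost every perturbation [19]. Quantitative forms of Sard's theorem [21] control all stationary points at once, with constants exponential in the dimension. We instead control only the point that the algorithm selects. Polynomial smoothed bounds are known for convex problems, including linear optimization [12, 18] and semidefinite feasibility [22]. We know of no earlier bound that is polynomial in the dimension for reaching quadratic convergence on general smooth nonconvex problems.

Several of our ideas have relatives elsewhere. A random linear term isolates and stabilizes a *global* minimizer. This fact underlies the winner-gap lemma [3] and the perturbed-leader method [16], including its random-walk [10] and nonconvex [20] versions. Theorem 4.5 obtains a similar stability without global optimization. Random paths of instances appear in the average-case analysis of polynomial system solving [4]. The count in Lemma 4.11 weighs the number of configurations against the number of independent random conditions, as in the quasi-polynomial analysis of local search for maximum cut [13].

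## 3. Algorithm description.

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $m\ge1$, and partition the constraint indices into $\mathcal E$ and $\mathcal I$. For $a\in\mathbb R^n$ and $\omega=(A,b)\in\mathbb R^{m\times(n+1)}$, set $c(x;\omega):=c(x)+Ax+b$ and consider

$$\min_x\ f(x)+a^Tx\quad\text{s.t.}\quad c^{\mathcal E}(x;\omega)=0,\quad c^{\mathcal I}(x;\omega)\le0.\tag{3.1}$$

The entries of $a$ and $\omega$ are independent $N(0,\sigma^2)$ variables. Unmarked norms are Euclidean, with $\omega$ regarded as a vector. The columns of $\nabla c$ are the constraint gradients, and $e$ is a vector of ones.

The algorithm works in the ball $B:=\{x:\|x\|\le R\}$ and starts from a point $x_{\rm init}\in B$. It can evaluate the functions in (3.1) and their first two derivatives, but it is not told $a$ or $\omega$. An *operation* is one such evaluation, one real arithmetic operation, comparison, or square root, or one draw of a normal or uniform random number.

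Let $r^i:=|c^i|$ for $i\in\mathcal E$ and $r^i:=\max\{c^i,0\}$ for $i\in\mathcal I$. Our measure of violation is

$$v(x;\omega):=\tfrac13\|r(x;\omega)\|_3^3=\sum_i\psi_i(c^i(x;\omega)),$$

where $\psi_i(t)=|t|^3/3$ for $i\in\mathcal E$ and $\psi_i(t)=\max\{t,0\}^3/3$ for $i\in\mathcal I$. Each $\psi_i''$ is Lipschitz continuous, and $|\psi_i'(c^i)|=(r^i)^2$.

We first describe the possible outputs. Call $z_0$ a *Newton start* for a system of equations if the Newton iterates from $z_0$ converge to a solution $z_*$ with $\|z_k-z_*\|\le2^{-2^k}$ for all $k\ge0$.

- A *local infeasibility certificate* is a Newton start for $\nabla v(\cdot\,;\omega)=0$ whose limit $x_*$ has $v(x_*;\omega)>0$ and $\nabla^2v(x_*;\omega)\succ0$.

- A *local optimality certificate* consists of an index set $U\supseteq\mathcal E$ and a Newton start $(x,\lambda^U)$ for
$$F_U(x,\lambda^U):=\begin{bmatrix}\nabla f(x)+a+\nabla c^U(x;\omega)\lambda^U\\ c^U(x;\omega)\end{bmatrix}=0.\tag{3.2}$$
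The limit must be a KKT point with active set $U$ that satisfies linear independence, strict complementarity, and the second-order sufficient condition. It is therefore a strict local minimizer of (3.1).

- Let $\mathcal A(x):=\mathcal E\cup\{i\in\mathcal I:c^i(x;\omega)\ge-\tau\}$. The gradients at $x$ are *$\tau$-dependent* if $\|\nabla c(x;\omega)\mu\|<\tau$ for some unit vector $\mu$ supported on $\mathcal A(x)$. We call $x$ a *$\tau$-singular stationary point* if, in addition, $\|r(x;\omega)\|_3\le\tau$ and $\|\nabla f(x)+a+\nabla c(x;\omega)\lambda\|\le\tau$ for some $\lambda$ supported on $\mathcal A(x)$ with $\lambda^{\mathcal I}\ge0$.

The algorithm has a feasibility phase and an optimality phase. Each phase receives a tolerance $\tau$ and sets

$$\Lambda:=\left\lceil\frac{mnL}{\sigma\delta\tau}\right\rceil,\qquad\Gamma:=\Lambda^{c_0},\qquad q:=\lfloor\log_2\Lambda\rfloor,\tag{3.3}$$

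where $c_0$ is a sufficiently large absolute integer constant. Let $J$ be the least nonnegative integer with $q^J>m^{\mathcal I}$. Each phase has a merit function $\Phi(x,p)$ that depends on a data vector $p\in\mathbb R^N$, and a small parameter $s$:

$$\begin{array}{llll}\text{feasibility:}&p=\omega,&\Phi(x,\omega)=v(x;\omega),&s=\Gamma^{-2};\\[2pt] \text{optimality:}&p=a,&\Phi(x,a)=f(x)+a^Tx+v(x;\omega)/\rho,&s=\Gamma^{-2J-2},\ \ \rho=s^4.\end{array}\tag{3.4}$$

In the optimality phase $\omega$ is held fixed, and the multiplier estimates are

$$\lambda^i(x):=\psi_i'(c^i(x;\omega))/\rho.\tag{3.5}$$

Both phases use the following *descent routine* for $\varphi=\Phi(\cdot,p)$. If $\|\nabla\varphi(x)\|>s^2$, let $u:=-\nabla\varphi(x)/\|\nabla\varphi(x)\|$. Otherwise, stop if $\nabla^2\varphi(x)\succeq-s^2I$. If this test fails, symmetric Gaussian elimination gives a unit vector $u$ with $u^T\nabla^2\varphi(x)u<-s^2$, and we choose its sign so that $u^T\nabla\varphi(x)\le0$. Replace $x$ by $x+\ell u$, where $\ell:=s^7/8$, and repeat. As safeguards, the routine stops without taking the step if the step would leave $B$ or fail to decrease $\varphi$, and it takes at most $s^{-22}$ steps.

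---

**Algorithm 1.** One phase, with data $p$ and starting point $z\in B$.

1. Set $T\leftarrow(\Lambda^2s)^{-2}$ and draw $t$ uniformly from $\{T,\dots,2T-1\}$.
2. Set $p_t\leftarrow p$. For $k=t,\dots,1$, draw $\xi_k\sim N(0,I)$ and set $p_{k-1}\leftarrow p_k-s\xi_k$.
3. Set $x_{-1}\leftarrow z$. For $k=0,\dots,t$, select the earliest minimizer of $\Phi(\cdot,p_k)$ among $x_{-1},\dots,x_{k-1}$. Apply the descent routine to $\Phi(\cdot,p_k)$ from that point, and call the result $x_k$.
4. Return $x_t$.

---

Only the differences $p_k-p$ are needed, because $\Phi(\cdot,p_k)$ is obtained by adding known affine terms to the given functions.

---

**Algorithm 2.** General problems, with tolerance $\tau$.

1. Let $\hat s$ be the value of $s$ for the optimality phase with tolerance $\tau$.
2. Run the feasibility phase from $x_{\rm init}$ with tolerance $\hat s^2$, obtaining $z$. If $\|r(z;\omega)\|_3>\hat s^2$, return $z$ as a local infeasibility certificate.
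3. Run the optimality phase from $z$ with tolerance $\tau$, obtaining $x$. If the gradients at $x$ are $\tau$-dependent, return $x$ as a $\tau$-singular stationary point.
4. Return $U:=\mathcal E\cup\{i\in\mathcal I:c^i(x;\omega)>0\}$ and $(x,\lambda^U(x))$ as a local optimality certificate.

---

When there are no equality constraints and only feasibility is at issue, the tolerance can be removed by also trying slightly tightened constraints.

---

**Algorithm 3.** Feasibility of inequality constraints.

1. Set $K\leftarrow\lceil1/\delta\rceil$ and $\tau\leftarrow\delta\sigma/(Km)$.
2. For $j=0,\dots,K-1$, independently run the feasibility phase from $x_{\rm init}$ with tolerance $\tau$ and data $(A,b+2j\tau e)$.
3. If some output $x$ has $c(x;\omega)<0$, return it. Otherwise, return the output of run $0$ as a local infeasibility certificate.

---

## 4. Convergence analysis.

We show that each phase is well posed, that its iterates are stable, and that stability implies nondegeneracy.

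Within a phase, $P\lesssim Q$ means $P\le\Lambda^cQ$ for an absolute constant $c$ that does not depend on $c_0$. Only finitely many such constants occur. We choose $c_0$ last, so large that each factor $\Lambda^c$ is at most $\Gamma^{1/4}$.

### 4.1. Well-posedness.

The following assumption is in force throughout section 4.

**Assumption 4.1.** *The constants satisfy $1\le R\le L$, $\ \delta,\tau\in(0,\frac12]$, and $0<\sigma\le\delta/(100mnL)$. Moreover:*

(a) *The functions $f$ and $c^i$ are twice continuously differentiable near $B$. On $B$, their values, gradients, and Hessians are bounded in norm by $L$, and their Hessians are Lipschitz continuous with constant $L$.*

(b) *$\|r(x;0)\|_3\ge\|r(x_{\rm init};0)\|_3+1$ whenever $\|x\|=R$.*

Part (b) replaces the usual assumption that the iterates are bounded. It holds for a suitable $R$ whenever the constraints include a ball or a box. We call a data vector $p$ *moderate* if $\|p\|\le1/(16L)$.

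The feasibility phase always starts from $z=x_{\rm init}$. In statements about the optimality phase, we assume that

$$\omega\text{ is fixed and moderate},\qquad z\in B\text{ is fixed},\qquad v(z;\omega)\le\rho.\tag{4.1}$$

**Lemma 4.2.** *The following hold in both phases.*

(a) *For $x\in B$ and all $p$, we have $\|\nabla_p^2\Phi(x,p)\|\lesssim1+\|p\|$. If also $\Phi(x,p)\le\Phi(z,p)$, then $|\Phi(x,p)|\lesssim(1+\|p\|)^3$.*

(b) *For moderate $p$, the values, gradient, and Hessian of $\Phi(\cdot,p)$ on $B$, and the Lipschitz constant of its Hessian, are bounded by $s^{-5}$.*

(c) *For moderate $\omega$ and $p$, and for $\|x\|=R$,*
$$v(x;\omega)\ge v(x_{\rm init};\omega)+\tfrac18\qquad\text{and}\qquad\Phi(x,p)\ge\Phi(z,p)+\tfrac18.$$

*Proof.* Part (b), and part (a) in the feasibility phase, follow from the chain rule and Assumption 4.1(a). In the optimality phase $\Phi$ is affine in $p$, and (4.1) gives
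$$-L-R\|p\|\le\Phi(x,p),\qquad\Phi(z,p)\le L+R\|p\|+1.$$
This proves (a).

For moderate $\omega$, we have $\|Ax+b\|_3\le2L\|\omega\|\le\frac18$ on $B$. Hence $\|r(x;\omega)\|_3\ge\|r(x_{\rm init};\omega)\|_3+\frac34$ on the boundary. The first inequality of (c) follows because $\frac13(\frac34)^3>\frac18$. In the feasibility phase the second inequality is the same as the first. In the optimality phase, $\Phi(x,p)-\Phi(z,p)\ge1/(8\rho)-1-4L\ge\frac18$. ∎

**Theorem 4.3.** *Algorithm 1 uses $s^{-O(1)}$ operations. It produces $x_k\in B$, depending only on $p_0,\dots,p_k$, such that*

$$\Phi(x_k,p_k)\le\Phi(x_j,p_k)\qquad(-1\le j<k).\tag{4.2}$$

*If $p_k$ is moderate, then also*

$$\|\nabla_x\Phi(x_k,p_k)\|\le s^2,\qquad\nabla_x^2\Phi(x_k,p_k)\succeq-s^2I.\tag{4.3}$$

*Proof.* Everything except (4.3) follows from the construction and from $m,n\le1/s$. Let $p_k$ be moderate. By Lemma 4.2(b)–(c), every point visited by the descent routine lies at distance at least $s^5/8>\ell$ from the boundary of $B$. A gradient step decreases $\varphi$ by at least $s^2\ell-s^{-5}\ell^2/2$. A curvature step decreases it by at least $s^2\ell^2/2-s^{-5}\ell^3/6$. Both amounts exceed $s^2\ell^2/4$, so there are at most $512s^{-21}<s^{-22}$ steps. Thus no safeguard is invoked, and the routine stops with (4.3). ∎

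### 4.2. Stability of the iterates.

Algorithm 1 generates the walk backward from the given data. It is easier to analyze the *forward model*, in which

$$p_0\sim N(0,\sigma^2I),\qquad p_k=p_{k-1}+s\xi_k\quad(1\le k\le3T),$$

and $p_0$, $t$, and the $\xi_k$ are independent. In this model we define $x_k$ by step 3 of Algorithm 1 for all $k\le3T$.

**Lemma 4.4.** *The laws of $(t,p_0,\dots,p_t)$ in Algorithm 1 and in the forward model differ by at most $\delta/16$ in total variation. In the forward model, each $p_k$ fails to be moderate with probability at most $\delta/(16m)$.*

*Proof.* Condition on $t$ and the increments, and put $S:=s\sum_{k\le t}\xi_k$. The endpoint $p_t$ then determines the path. Its law is $N(0,\sigma^2I)$ in one model and $N(S,\sigma^2I)$ in the other, and

$$d_{\rm TV}\big(N(0,\sigma^2I),N(S,\sigma^2I)\big)\le\|S\|/(2\sigma).\tag{4.4}$$

Since $N\le2mn$ and $Ts^2=\Lambda^{-4}$, we have $\mathbb E\|S\|\le2\sqrt{mn}\,\Lambda^{-2}$. This proves the first claim.

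The entries of $p_k$ have variance at most $\sigma^2+3\Lambda^{-4}\le2\sigma^2$. Markov's inequality bounds the probability in the second claim by $512L^2N\sigma^2\le\delta/(16m)$. ∎

The next result is the basis of the analysis. It uses only (4.2), Lemma 4.2(a), and the fact that $x_k$ does not depend on later data.

**Theorem 4.5.** *In the forward model, for every integer $1\le w\le T$,*

$$\mathbb E\,\big\|\nabla_p\Phi(x_t,p_t)-\nabla_p\Phi(x_{t-w},p_t)\big\|\lesssim s\sqrt w.\tag{4.5}$$

*Proof.* Define the merit value and the gain over $w$ steps by

$$V_k:=\Phi(x_k,p_k),\qquad D_k:=\Phi(x_k,p_{k+w})-\Phi(x_{k+w},p_{k+w}).$$

By (4.2) and Lemma 4.2(a), we have $D_k\ge0$ and $\mathbb E|V_k|\lesssim1$.

Write $p_{k+w}=p_k+s\sqrt w\,\xi$, where $\xi\sim N(0,I)$ is independent of $p_0,\dots,p_k$. For every $x\in B$, Taylor's theorem gives

$$\big|\Phi(x,p_{k+w})-\Phi(x,p_k)-s\sqrt w\,\nabla_p\Phi(x,p_k)^T\xi\big|\le E_k.\tag{4.6}$$

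Here $E_k\lesssim ws^2(1+\|p_k\|+\|p_{k+w}\|)\|\xi\|^2$ can be chosen independently of $x$, and $\mathbb EE_k\lesssim ws^2$.

For $x=x_k$, the linear term in (4.6) has mean zero. Therefore
$$\mathbb ED_k\le\mathbb EV_k-\mathbb EV_{k+w}+\mathbb EE_k.$$
When we average over $T$ consecutive indices, all but $2w$ of the terms $\mathbb EV_k$ cancel. Since $w/T=\Lambda^4ws^2$, we obtain

$$\mathbb ED_t+\mathbb ED_{t-w}\lesssim ws^2.\tag{4.7}$$

Now let $g_k:=\nabla_p\Phi(x_k,p_k)-\nabla_p\Phi(x_{k-w},p_k)$. Apply (4.2) at time $k+w$, and then (4.6) at both $x_k$ and $x_{k-w}$:

$$D_k\ge\Phi(x_k,p_{k+w})-\Phi(x_{k-w},p_{k+w})\ge-D_{k-w}+s\sqrt w\,g_k^T\xi-2E_k.$$

Since $D_k$, $D_{k-w}$, and $E_k$ are nonnegative,

$$s\sqrt w\,\max\{g_k^T\xi,0\}\le D_k+D_{k-w}+2E_k.$$

The left side has expectation $s\sqrt w\,\mathbb E\|g_k\|/\sqrt{2\pi}$. Averaging over $k=T,\dots,2T-1$ and using (4.7) proves (4.5). ∎

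### 4.3. Local convergence.

We use two standard facts. The first is a special case of the Newton–Kantorovich theorem [17, Theorem 12.6.2].

**Lemma 4.6.** *Let $M\ge1$, and let $F'$ be Lipschitz continuous with constant $M$ on the ball of radius $1/M$ about $z_0$. If $\|F'(z_0)^{-1}\|\le M$ and $\|F(z_0)\|\le1/(4M^3)$, then $z_0$ is a Newton start for $F=0$, and its limit satisfies $\|z_*-z_0\|\le2M\|F(z_0)\|$.*

**Lemma 4.7.** *Let $\zeta$ be Gaussian with arbitrary mean and covariance $\nu^2I$, and let $\mathcal V$ be an affine set of codimension at least $k$. Then $\mathbb P(\operatorname{dist}(\zeta,\mathcal V)\le\beta\nu)\le\beta^k$ for all $\beta>0$.*

*Proof.* The event confines each of $k$ independent coordinates normal to $\mathcal V$ to an interval of length $2\beta\nu$. Each coordinate has density at most $1/(\sqrt{2\pi}\,\nu)$. ∎

When we compare times $t-w$ and $t$ in the forward model, *the past* means $(t,p_0,\dots,p_{t-w})$. Given the past, $p_t$ has law $N(p_{t-w},ws^2I)$.

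#### 4.3.1. Convergence to an infeasible local minimizer.

**Theorem 4.8.** *Suppose Assumption 4.1 holds. The feasibility phase with tolerance $\tau$ uses $\Lambda^{O(1)}$ operations. With probability at least $1-\delta$, over $\omega$ and the algorithm's draws, $\omega$ is moderate and the output $x$ satisfies one of the following:*

(a) *$\|r(x;\omega)\|_3\le\tau$.*

(b) *$x$ is a local infeasibility certificate. Its limit $x_*$ has $v(x_*;\omega)\ge\tau^3/4$, and $\nabla^2v(\cdot\,;\omega)\succeq\Gamma^{-1}I$ on the ball of radius $\Gamma^{-1}$ about $x_*$.*

*Proof.* The cost follows from Theorem 4.3. Work in the forward model, and write $(x,\omega):=(x_t,p_t)$, $(x',\omega'):=(x_{t-1},p_{t-1})$, and $d:=x-x'$. Let $\pi(x;\omega)$ have entries $\psi_i'(c^i(x;\omega))$, so that

$$\nabla_\omega v(x;\omega)=\big[\,\pi(x;\omega)x^T\ \ \ \pi(x;\omega)\,\big].$$

Put $g:=\nabla_\omega v(x;\omega)-\nabla_\omega v(x';\omega)$.

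Let $h$ be the least eigenvalue of $\nabla_x^2v(x';\omega')$, with unit eigenvector $u$. Let $Q$ be the gradient of the function $u^T\nabla_xv(x';\cdot)$ at $\omega'$. These objects are determined by the past. Differentiation gives

$$Q=\big[\,\pi(x';\omega')u^T+\kappa x'^T\ \ \ \kappa\,\big],\qquad\kappa^i:=\psi_i''(c^i(x';\omega'))\,u^T\nabla c^i(x';\omega').$$

Consequently,

$$\|\pi(x';\omega')\|\le(1+R)\|Q\|.\tag{4.8}$$

Consider the following three events:

- $\omega$ and $\omega'$ are moderate.
- $\|g\|+\|\omega-\omega'\|\lesssim s$.
- $|\langle Q,\omega-\omega'\rangle|\ge\frac\delta4s\|Q\|$.

Each fails with probability at most $\delta/4$. This follows, respectively, from Lemma 4.4, from Theorem 4.5 with Markov's inequality, and from Lemma 4.7. In view of the total variation bound in Lemma 4.4, it suffices to prove (b) when all three events hold and (a) fails.

In that case $\|\pi(x;\omega)\|\ge\tau^2/m\gtrsim1$. The last column of $g$ is $\pi(x;\omega)-\pi(x';\omega)$, and its other columns form the matrix

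$$\pi(x;\omega)d^T+\big(\pi(x;\omega)-\pi(x';\omega)\big)x'^T.$$

Hence $\|\pi(x;\omega)\|\,\|d\|\le(1+R)\|g\|$, and so $\|d\|\lesssim s$. It follows that $\|\pi(x;\omega)-\pi(x';\omega')\|\lesssim s$, and then (4.8) gives $\|Q\|\gtrsim1$.

By (4.3), $\nabla_xv$ has norm at most $s^2$ at both $(x,\omega)$ and $(x',\omega')$. Expanding $u^T\nabla_xv$ about $(x',\omega')$ therefore yields

$$\big|h\,u^Td+\langle Q,\omega-\omega'\rangle\big|\lesssim s^2.$$

Together with the third event, this gives $s\lesssim|h|s+s^2$, so $|h|\gtrsim1$. Since $h\ge-s^2$ by (4.3), we conclude that $h\gtrsim1$.

By Lemma 4.2(c) and the Lipschitz continuity of $v$, the distance from $x$ to the boundary of $B$ is $\gtrsim1$. The Hessian of $v$ has a Lipschitz constant $\lesssim1$ in $(x,\omega)$. Hence $\nabla^2v(\cdot\,;\omega)\succeq\frac h2I$ on a ball of radius $\gtrsim1$ about $x$. Lemma 4.6 applies with $M\lesssim1$ and gives a limit $x_*$ with $\|x_*-x\|\lesssim s^2$. Since $v(x;\omega)>\tau^3/3$, part (b) follows. ∎

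For inequalities, near feasibility of a tightened system implies strict feasibility of the given one. This leads to our main result on infeasibility detection.

**Theorem 4.9.** *Suppose Assumption 4.1 holds and $\mathcal E=\emptyset$. Algorithm 3 uses $(mnL/(\sigma\delta))^{O(1)}$ operations. With probability at least $1-3\delta$, over $\omega$ and the algorithm's draws, it returns a strictly feasible point of (3.1) or a local infeasibility certificate.*

*Proof.* The cost follows from Theorem 4.3. For the analysis, extend the runs to $j=0,\dots,2K-2$. Call a run *nearly feasible* if its output has $\|r\|_3\le\tau$ for its own data. For $0\le i<K$, let $G_i$ be the event that run $i$ is nearly feasible and runs $i+1,\dots,i+K-1$ are not. These $K$ events are disjoint.

The experiment defining $G_i$ is the one defining $G_0$, with $b$ shifted by $2i\tau e$. By (4.4),
$$|\mathbb P(G_i)-\mathbb P(G_0)|\le K\tau\sqrt m/\sigma\le\delta.$$
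Summing over $i$ gives $\mathbb P(G_0)\le1/K+\delta\le2\delta$.

Suppose that $G_0$ does not occur and that the conclusion of Theorem 4.8 holds for run $0$. If run $0$ is not nearly feasible, its output is a certificate. Otherwise, some run $j$ with $1\le j<K$ is nearly feasible. Its output satisfies $c^i(x;\omega)\le\tau-2j\tau<0$ for all $i$. ∎

#### 4.3.2. Convergence to a KKT point.

We now analyze the optimality phase under (4.1), in the forward model, and omit $\omega$ from the notation. The new difficulty is that a constraint may be almost active while its multiplier is almost zero. To measure this, define

$$y^i(x):=\lambda^i(x)+\min\{c^i(x),0\}\qquad(i\in\mathcal I).$$

Thus $y^i$ is the positive multiplier estimate if $c^i>0$, and is the constraint value otherwise. We use the scales

$$s_j:=\Gamma^{-2j},\qquad\theta_j:=s_j/\Gamma\qquad(0\le j\le J+1).$$

For $j\ge1$, let $w_j:=(s_j/s)^2$. Then $1\le w_j\le T$, $\ \theta_{j-1}=\Gamma s_j$, and $s^2\le s_j^2\le\theta_j$.

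Write $(x,a,\lambda,y)$ for the quantities at time $t$. Once $j$ is specified, primes denote the quantities at time $t-w_j$, and

$$d:=x-x',\qquad H':=\nabla^2f(x')+\sum_i\lambda'^i\nabla^2c^i(x').$$

Since $\nabla_a\Phi(x,a)=x$, Theorem 4.5 gives $\mathbb E\|d\|\lesssim s_j$. Let $\mathcal G$ be the event that, for every $1\le j\le J+1$,

$$a\text{ and }a'\text{ are moderate},\qquad\|d\|+\|a-a'\|\lesssim s_j.\tag{4.9}$$

Because $J\le m$, Lemma 4.4 and Markov's inequality show that $\mathcal G$ fails with probability at most $3\delta/16+\delta/4$. Let $\mathcal R$ be the event that $\mathcal G$ holds and the gradients at $x$ are not $\tau$-dependent.

**Lemma 4.10.** *On $\mathcal R$, the following hold for $1\le j\le J+1$:*

(a) *$\|\nabla c(x')\mu\|\ge\frac\tau2\|\mu\|$ for all $\mu$ supported on $\mathcal A(x)$.*

(b) *$\|\lambda\|+\|\lambda'\|\lesssim1$ and $\|r(x)\|+\|r(x')\|\lesssim s^2$.*

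(c) *$\|\lambda-\lambda'\|+\|y-y'\|\lesssim s_j$. In particular, $\|y-y'\|\le\theta_{j-1}/4$.*

(d) *$\|a+\nabla f(x')+H'd+\nabla c(x')\lambda\|\lesssim s_j^2$.*

*Proof.* Part (a) follows from $\|d\|\lesssim s_j\le\Gamma^{-2}$. For the same reason, $c^i(x')>0$ implies $c^i(x)\ge-\tau$. Thus both $\lambda$ and $\lambda'$ are supported on $\mathcal A(x)$. By (4.3),

$$\|\nabla f(x)+a+\nabla c(x)\lambda\|\le s^2,\qquad\|\nabla f(x')+a'+\nabla c(x')\lambda'\|\le s^2.\tag{4.10}$$

The lower bounds on the gradients at $x$ and $x'$ now give the bounds on the multipliers. Since $(r^i)^2=\rho|\lambda^i|$ and $\rho=s^4$, part (b) follows.

Subtracting the two residuals in (4.10) and using (4.9) gives $\|\nabla c(x')(\lambda-\lambda')\|\lesssim s_j$. With (a), this proves (c).

For (d), write the first residual in (4.10) as
$$a+\big[\nabla f(x)+\nabla c(x)\lambda'\big]+\nabla c(x)(\lambda-\lambda').$$
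Expand the bracket to first order about $x'$, and replace $\nabla c(x)$ by $\nabla c(x')$ in the last term. Both errors are $\lesssim s_j^2$. ∎

Next we show that the number of nearly degenerate constraints falls by a factor of $q$ from each scale to the next. Define

$$W_j:=\{i\in\mathcal I:|y^i|\le\theta_j\}.$$

**Lemma 4.11.** *For $1\le j\le J$, the probability that $\mathcal R$ holds and $|W_j|>|W_{j-1}|/q$ is at most $\delta/(4m)$.*

*Proof.* Condition on the past for the lag $w_j$. Let
$$W':=\{i\in\mathcal I:|y'^i|\le\theta_{j-1}/2\},\qquad k:=|W'|.$$
Call a pair $(S,Z)$ of disjoint subsets of $\mathcal I$ *admissible* if

$$Z\subseteq W',\qquad S\setminus W'=\{i\in\mathcal I\setminus W':y'^i>0\},$$

and $\nabla c^U(x')$ has full column rank for $U:=\mathcal E\cup S\cup Z$. There are at most $3^k$ admissible pairs. To each pair, associate the affine set

$$\mathcal V(S,Z):=\Big\{-\nabla f(x')-H'\tilde d-\nabla c^{\mathcal E\cup S}(x')\mu\ :\ c^U(x')+\nabla c^U(x')^T\tilde d=0,\ \ \mu\in\mathbb R^{|\mathcal E\cup S|}\Big\}.$$

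This set is determined by the past, and its dimension is at most
$$(n-|U|)+|\mathcal E\cup S|=n-|Z|.$$

Put $k_0:=\lfloor k/q\rfloor+1$, so that $3^k\le4^{qk_0}\le\Lambda^{2k_0}$. Consider the event that

$$\operatorname{dist}(a,\mathcal V(S,Z))\le\Gamma^{-1/2}s_j\quad\text{for some admissible pair with }|Z|>k/q.\tag{4.11}$$

By Lemma 4.7, its probability is at most
$$3^k\Gamma^{-k_0/2}\le(\Lambda^2\Gamma^{-1/2})^{k_0}\le\delta/(4m).$$

Now suppose that $\mathcal R$ holds, and take $S:=\{i\in\mathcal I:y^i>\theta_j\}$ and $Z:=W_j$. Lemma 4.10(c) gives $W_j\subseteq W'\subseteq W_{j-1}$. It also shows that for $i\notin W'$, the number $y^i$ has the sign of $y'^i$ and satisfies $|y^i|>\theta_j$. Since $U\subseteq\mathcal A(x)$, Lemma 4.10(a) shows that this pair is admissible.

Let $i\in U$. Either $|c^i(x)|=r^i(x)\lesssim s^2$, or $i\in Z$ and $|c^i(x)|\le\theta_j$. Hence
$$\|c^U(x')+\nabla c^U(x')^Td\|\lesssim\theta_j.$$
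By Lemma 4.10(a), the linearized equations have a solution $\tilde d$ with $\|\tilde d-d\|\lesssim\theta_j$. Also, $0\le\lambda^i\le\theta_j$ on $Z$, and $\lambda^i=0$ outside $U$. Lemma 4.10(d) therefore gives
$$\operatorname{dist}(a,\mathcal V(S,Z))\lesssim\theta_j=s_j/\Gamma.$$
Unless (4.11) occurs, it follows that $|W_j|\le k/q\le|W_{j-1}|/q$. ∎

**Theorem 4.12.** *Suppose Assumption 4.1 and (4.1) hold. The optimality phase uses $\Lambda^{O(J+1)}$ operations. With probability at least $1-\delta$, over $a$ and the algorithm's draws, either its output $x$ is a $\tau$-singular stationary point, or the gradients at $x$ are not $\tau$-dependent and $(x,\lambda^U(x))$ is a local optimality certificate for $U=\mathcal E\cup\{i\in\mathcal I:c^i(x)>0\}$.*

*Proof.* The cost follows from Theorem 4.3. Take $j=J+1$, so that $s_j=s$ and primes refer to time $t-1$. Define
$$U':=\mathcal E\cup\{i\in\mathcal I:c^i(x')>0\},\qquad C:=\nabla c^{U'}(x'),\qquad\mathcal N:=\ker C^T.$$
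If $\mathcal N\ne\{0\}$, let $u$ minimize $u^TH'u$ over unit vectors in $\mathcal N$, and let $h$ be the minimum value. These objects are determined by the past. By Lemma 4.7, except with probability $\delta/4$,

$$|u^T(a+\nabla f(x'))|\ge\delta s/4\qquad\text{whenever }\mathcal N\ne\{0\}.\tag{4.12}$$

Exclude the failure of $\mathcal G$, the failure of (4.12), and the events in Lemma 4.11. Including the change of law in Lemma 4.4, the total loss of probability is at most $\delta$.

Since $\Phi(x,a)\le\Phi(z,a)$, we have $v(x)\le(1+4L)\rho$. Thus $\|r(x)\|_3\le\tau$, and by Lemma 4.2(c) the distance from $x$ to the boundary of $B$ is $\gtrsim1$. If the gradients at $x$ are $\tau$-dependent, then (4.3) shows that $x$ is a $\tau$-singular stationary point. We may therefore assume $\mathcal R$.

*The active set.* We have $|W_J|\le m^{\mathcal I}/q^J<1$, so

$$|y^i|>\theta_J=\Gamma s\qquad\text{for all }i\in\mathcal I.\tag{4.13}$$

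By Lemma 4.10(c), the vectors $y$ and $y'$ have the same signs. Hence $U=U'$.

*Curvature.* Suppose $\mathcal N\ne\{0\}$. Since $\psi_i''(c^i(x'))=0$ outside $U$,

$$\nabla_x^2\Phi(x',a')=H'+\rho^{-1}\sum_{i\in U}\psi_i''(c^i(x'))\nabla c^i(x')\nabla c^i(x')^T.$$

Thus (4.3) implies $h\ge-s^2$. By Lemma 4.10(b), both $c^U(x)$ and $c^U(x')$ have norm $\lesssim s^2$. Consequently $\|C^Td\|\lesssim s^2$, and so $\operatorname{dist}(d,\mathcal N)\lesssim s^2$.

We have $u^T\nabla c(x')\lambda=0$, and $u^TH'\tilde d=h\,u^T\tilde d$ for every $\tilde d\in\mathcal N$. Multiplying the residual in Lemma 4.10(d) by $u^T$ therefore gives

$$|u^T(a+\nabla f(x'))|\lesssim|h|s+s^2.$$

With (4.12) and $h\ge-s^2$, this yields $h\gtrsim1$.

*Newton's method.* The Jacobian of $F_U$ at $(x',\lambda'^U)$ is

$$\begin{bmatrix}H'&C\\C^T&0\end{bmatrix}.$$

Its inverse has norm $\lesssim1$. Indeed, in a linear system with this matrix, the second block and Lemma 4.10(a) bound the primal component in $\mathcal N^\perp$. The first block and $h\gtrsim1$ bound the component in $\mathcal N$. Lemma 4.10(a) then bounds the dual component.

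The point $(x,\lambda^U)$ is within distance $\lesssim s$ of $(x',\lambda'^U)$, so the inverse Jacobian there also has norm $\lesssim1$. Moreover, $\|F_U(x,\lambda^U)\|\lesssim s^2$. By Lemma 4.6, $(x,\lambda^U)$ is a Newton start, and its limit $(x_*,\lambda_*^U)$ is at distance $\lesssim s^2$.

By (4.13), $\lambda_*^i>0$ for $i\in U\cap\mathcal I$, and $c^i(x_*)<0$ for $i\notin U$. Linear independence at $x_*$ follows from Lemma 4.10(a). Finally, every unit vector in $\ker\nabla c^U(x_*)^T$ is within distance $\lesssim s$ of $\mathcal N$, and the Hessian of the Lagrangian at $(x_*,\lambda_*)$ differs from $H'$ by $\lesssim s$. If $\mathcal N=\{0\}$, there is no such unit vector. Otherwise, the curvature along each such vector is at least $h/2$. This proves the second-order sufficient condition. ∎

Combining the two phases gives the result for general problems.

**Corollary 4.13.** *Suppose Assumption 4.1 holds, and let $\Lambda=\lceil mnL/(\sigma\delta\tau)\rceil$. Algorithm 2 uses*

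$$\Lambda^{O(1+\log(1+m^{\mathcal I})/\log\log\Lambda)}$$

*operations. With probability at least $1-2\delta$, over $(a,\omega)$ and the algorithm's draws, it returns one of the following for problem (3.1):*

(i) *a local optimality certificate;*

(ii) *a local infeasibility certificate;*

(iii) *a $\tau$-singular stationary point.*

*The cost is polynomial in $\Lambda$ if $m^{\mathcal I}\le(\log\Lambda)^{O(1)}$, for any number of equality constraints.*

*Proof.* The definition of $J$ gives $J+1=O(1+\log(1+m^{\mathcal I})/\log\log\Lambda)$. Since $1/\hat s=\Lambda^{O(J+1)}$, both phases have the stated cost.

Apply Theorem 4.8 with tolerance $\hat s^2$. Except with probability $\delta$, either step 2 returns a certificate, or $\omega$ is moderate and $v(z;\omega)\le\hat s^6/3\le\rho$. In the second case (4.1) holds. Because $a$ is independent of $(\omega,z)$, Theorem 4.12 applies conditionally on $(\omega,z)$. ∎

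## 5. Examples.

We illustrate the results on three classes of problems, in each case for $\sigma$ as small as Assumption 4.1 requires.

*Polynomial inequalities.* Consider any number of polynomial inequalities of fixed degree, with coefficients bounded by one, together with $\|x\|^2-1\le0$. Assumption 4.1 holds with $x_{\rm init}=0$, $R^2=m^{1/3}+2$, and $L=(mn)^{O(1)}$. For the perturbed system, Theorem 4.9 gives a strictly feasible point or a local infeasibility certificate in $(mn/(\sigma\delta))^{O(1)}$ operations, with probability at least $1-3\delta$. This class includes systems of nonconvex quadratic inequalities in a ball.

*Minimization over a ball.* Theorem 4.12 allows $\omega=0$, so the constraints need not be perturbed. Take $c(x)=\|x\|^2-1$, $R=2$, $z=x_{\rm init}=0$, and $\tau=\frac12$. The gradient is never $\tau$-dependent. Thus, for any $f$ satisfying Assumption 4.1(a), a strict local minimizer of $f(x)+a^Tx$ over the unit ball can be computed to accuracy $\varepsilon$, with probability at least $1-\delta$, in

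$$(nL/(\sigma\delta))^{O(1)}+O(n^3\log\log(1/\varepsilon))$$

operations.

*Minimization over a box.* Take the constraints $\pm x^i-1\le0$, with $\omega=0$, $R=2\sqrt n$, $z=x_{\rm init}=0$, and $\tau=\frac12$. The gradients indexed by $\mathcal A(x)$ are orthonormal, so the singular outcome is again impossible. With probability at least $1-\delta$, a local optimality certificate is obtained in $(nL/(\sigma\delta))^{O(\log n/\log\log n)}$ operations, for $n\ge3$. If $f$ is quadratic, then (3.2) is linear, and one Newton step gives an exact strict local minimizer. In the worst case, even finding a KKT point of this problem is CLS-complete [15].

## 6. Conclusion.

For randomly perturbed nonconvex inequality constraints, under smoothness and boundedness assumptions, the work needed to reach either feasibility or the quadratic phase of infeasibility detection is polynomial with high probability. The nondegeneracy that local analyses assume is obtained here as a conclusion, with quantitative margins. It follows from two features of the algorithm: the given instance occurs at a random time in a random walk, and descent always restarts from the best earlier point. The same features lead to strict local minimizers of the optimization problem unless the final constraint gradients are nearly dependent.

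Three questions remain open. The first is whether the singular outcome in Corollary 4.13 can be removed. The second is whether its dependence on the number of inequalities can be made polynomial. The third is whether Theorem 4.9 holds for the $\ell_1$ measure of [6], whose nonsmooth dependence on the data invalidates the estimate (4.6).
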